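\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{RE}
\DeclareMathOperator{\da}{DA}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Attainable fairness: characterizing Rawlsian equity and its relatives under weaker conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekici, Ertemel, and Yenmez characterize Rawlsian equity by four conditions on pairwise, rank-based objections: decisiveness, compensation, tie-invariance, and attainability (a fair allocation always exists). We generalize their theorem in two directions, for $n\geq3$ agents and $n$ objects. First, we drop decisiveness and tie-invariance. A compensatory system always admits a fair and weakly Pareto efficient allocation if and only if it never upholds a weaker claim against a stronger one within the first $n-1$ ranks, resolves ties acyclically at the first $n-2$ ranks, and resolves them asymmetrically at rank $n-1$. The same conditions characterize attainability if mutual objections over a common first choice are excluded. Second, we keep the other three conditions and weaken compensation to impartiality. Attainability then amounts to a linear order on the first $n-1$ ranks together with a tie-breaking profile. Without impartiality, deciding attainability is coNP-hard, even for decisive and tie-invariant systems.
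\end{abstract}

\section{Introduction}

A housing office that promises to hear complaints must decide which ones it will uphold. Suppose a family complains that an apartment it wanted went to a neighbor. The office looks up who the two parties are, which apartment is in dispute, and where each party had listed it, and then consults a rulebook. Every entry in the rulebook may look reasonable, and yet the entries together may expose every allocation to a successful complaint. Which rulebooks can always be honored?

\citet{eey} call such a rulebook a rank-local objection system, and call it \emph{attainable} if at every preference profile some allocation is free of upheld objections. They answer the question under three further conditions. \emph{Compensation} upholds the objection of an agent who lists the object further down than its holder does. \emph{Decisiveness} picks exactly one winner from any two opposing claims. \emph{Tie-invariance} settles a tie in the same way at every rank. Their Theorem~4 says that the systems with all four properties are those of Rawlsian equity, in which ties at each object follow a linear order of the agents. They show by example that no condition can simply be deleted, but leave undescribed the larger classes that result.

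Our first theorem drops decisiveness and tie-invariance together. Let there be $n\geq3$ agents and as many objects. Consider a compensatory system under which two agents with the same first choice cannot each prevail against the other over it. The system is attainable if and only if three things hold: within the first $n-1$ ranks a weaker claim never prevails against a stronger one, ties have no cycles at ranks $1,\ldots,n-2$, and ties have no cycles of length two at rank $n-1$ (Theorem~\ref{thm:comp}). The proviso about first choices cannot be omitted (Proposition~\ref{prop:top}). It becomes unnecessary, however, if we ask for a fair allocation that is also weakly Pareto efficient. In that form the theorem covers every compensatory system.

Two consequences follow. An attainable, compensatory, and tie-invariant system, decisive or not, always accepts the outcome of Rawlsian deferred acceptance for one fixed tie-breaking profile (Corollary~\ref{cor:dec}). For decisive and compensatory systems, attainability forces transitive tie-breaking at exactly the first $n-2$ ranks (Corollary~\ref{cor:tie}).

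The difficulty lies in necessity. \citet{eey} use decisiveness to shorten a cycle of ties to length three, and tie-invariance to move it to the first or second rank. Without these conditions the cycle may involve all the agents and lie near the bottom of their lists, and nothing is known about any other tie. We construct profiles at which compensation alone pushes the agents far enough down their lists to expose the cycle.

Our second theorem relaxes compensation instead. Call a system \emph{impartial} if its verdict on two unequal ranks depends on those ranks alone. This does not say which rank wins, and it allows the verdicts to cycle. For decisive, tie-invariant, and impartial systems, attainability holds exactly when the first $n-1$ ranks are linearly ordered and ties follow a tie-breaking profile (Theorem~\ref{thm:imp}). So the ordering of unequal claims, which compensation postulates, can be derived along with the ordering of equal claims. If impartiality is dropped too, deciding attainability becomes coNP-hard (Theorem~\ref{thm:hard}).

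The closest earlier work is \citet{eey}, whose framework we use throughout. \citet{bmw} study rank envy-freeness, which favors the agent who lists the object higher. Rank-dependent priorities also appear in school choice: \citet{jkk} study Nash implementation by rank-priority mechanisms, \citet{ap} study deferred acceptance with preference rank classes, and \citet{eguchi} studies the conflict between rewarding high ranks and strategy-proofness. These three papers start from orderings, whereas we ask when the existence of fair allocations implies that there must be one.

A second related literature concerns stability under intransitive relations. Acyclic relations admit a stable matching, because they extend to linear orders \citep{cj,ko}. With general relations on one side, deciding whether a given market has a stable matching is NP-complete \citep{fgk,cj}. Our question ranges over all preference profiles, and the relations change with the profile. Our existence proof combines the linear-extension argument with the observation of \citet{gs} that deferred acceptance stops once every object has received a proposal.

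\section{The model}

\subsection{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the set of agents and $O$ a set of $n$ objects. We assume $n\geq3$ throughout. A \textbf{profile} $P=(P_i)_{i\in N}$ lists a strict linear order over $O$ for each agent. The position of $o$ in $P_i$ is $\rank(P_i,o)$, with the first choice in position $1$. When we specify only the top of a preference, the rest is arbitrary.

An \textbf{allocation} is a bijection $\mu:N\to O$. Agent $i$ \textbf{envies} agent $j$ if $\mu(j)\mathrel{P_i}\mu(i)$. An allocation is \textbf{weakly Pareto efficient} if no allocation makes every agent strictly better off. A member of a set of allocations is \textbf{agent-optimal} in that set if every agent finds it at least as good as every other member.

A \textbf{cycle} of length $m\geq2$ in a relation $T$ consists of distinct elements with $i_1\mathrel{T}i_2\mathrel{T}\cdots\mathrel{T}i_m\mathrel{T}i_1$. The \textbf{predecessor} of $i_s$ is $i_{s-1}$, where $i_0=i_m$. An irreflexive relation is \textbf{acyclic} if it has no cycle, and \textbf{asymmetric} if it has no cycle of length two. A \textbf{tournament} is an asymmetric relation that compares any two distinct elements. A tournament with no cycle of length three is a strict linear order.

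We use the following theorem of \citet{gs}. Suppose each object has a strict priority order over the agents, and each agent strictly ranks a set of acceptable objects, all of which she prefers to being unmatched. Then there is a \textbf{stable} matching: a possibly partial matching of agents to acceptable objects in which no agent prefers an acceptable object that is unassigned or held by an agent of lower priority. If all objects are acceptable to all agents, a stable matching is an allocation.

\subsection{Objection systems}

The next two definitions are due to \citet{eey}.

\begin{definition}[Rank-local objection system]
A \textbf{system} $\kappa$ specifies a value $\kappa_o^{ij}(k,\ell)\in\{0,1\}$ for each object $o$, distinct agents $i,j$, and ranks $k,\ell\in\{1,\ldots,n\}$. If $i$ envies $j$, who holds $o$, then $i$'s objection is \textbf{upheld} when
\[
\kappa_o^{ij}\bigl(\rank(P_i,o),\rank(P_j,o)\bigr)=1.
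\]
An allocation with no upheld objection is \textbf{fair}, and $F^\kappa(P)$ is the set of fair allocations at $P$.
\end{definition}

\begin{definition}[The four conditions]
With all free variables universally quantified, $\kappa$ is
\begin{enumerate}
\item \textbf{decisive} if $\kappa_o^{ij}(k,\ell)+\kappa_o^{ji}(\ell,k)=1$;
\item \textbf{compensatory} if $\kappa_o^{ij}(k,\ell)=1$ whenever $k>\ell$;
\item \textbf{tie-invariant} if $\kappa_o^{ij}(k,k)$ does not depend on $k$;
\item \textbf{attainable} if $F^\kappa(P)\neq\emptyset$.
\end{enumerate}
\end{definition}

A \textbf{tie-breaking profile} $\pi$ gives a strict linear order of the agents for each object $o$, in which $i$ has position $\pi_o(i)$. The \textbf{Rawlsian system} $\kappa^\pi$ takes the value $1$ exactly when $k>\ell$, or $k=\ell$ and $\pi_o(i)<\pi_o(j)$. Its fair allocations are the \textbf{Rawlsian equitable} ones, and they form the set $\re_\pi(P)$. Theorem~2 of \citet{eey} shows that this set has an agent-optimal element $\da_\pi(P)$, computed by deferred acceptance. Their Theorem~4 states that a system meets all four conditions if and only if it equals $\kappa^\pi$ for some $\pi$.

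For any system, define the \textbf{tie relation} of object $o$ at rank $k$ by
\[
i\mathrel{T_{o,k}}j\quad\Longleftrightarrow\quad i\neq j\text{ and }\kappa_o^{ij}(k,k)=1.
\]

\begin{definition}[Weaker conditions]
A system $\kappa$ is
\begin{enumerate}
\item \textbf{asymmetric} if always $\kappa_o^{ij}(k,\ell)+\kappa_o^{ji}(\ell,k)\leq1$;
\item \textbf{top-asymmetric} if $T_{o,1}$ is asymmetric for every $o$;
\item \textbf{impartial} if, for $k\neq\ell$, the value $\kappa_o^{ij}(k,\ell)$ does not depend on $o$, $i$, or $j$.
\end{enumerate}
\end{definition}

Decisiveness implies asymmetry, which implies top-asymmetry. Every decisive and compensatory system is impartial.

\section{Results}

Proofs that are not given in the text appear in the Appendix.

\subsection{Existence}

Both characterizations lead to the following structure.

\begin{definition}[Graded system]
Let $\rhd$ be a strict linear order on $\{1,\ldots,n-1\}$. A system $\kappa$ is \textbf{graded by} $\rhd$ if, for every object $o$:
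\begin{itemize}
\item[(G1)] for distinct agents $i,j$ and distinct ranks $k,\ell\leq n-1$, we have $\kappa_o^{ij}(k,\ell)=1$ if and only if $k\rhd\ell$;
\item[(G2)] $T_{o,k}$ is acyclic for every $k\leq n-2$;
\item[(G3)] $T_{o,n-1}$ is asymmetric.
\end{itemize}
\end{definition}

A graded system may have cycles at rank $n-1$, and its verdicts involving rank $n$ are arbitrary. Its comparisons at a profile therefore need not extend to priority orders. Deferred acceptance succeeds nonetheless, because it stops before meeting a cycle.

\begin{proposition}[Existence]\label{prop:exist}
Let $\kappa$ be graded by some order. At every profile $P$ there is a fair and weakly Pareto efficient allocation at which no envied agent holds her last choice. If $\kappa$ is also decisive, there is such an allocation that is agent-optimal in $F^\kappa(P)$.
\end{proposition}

\begin{proof}
Extend $T_{o,k}$ to a strict linear order $S_{o,k}$ for $k\leq n-2$, and extend $T_{o,n-1}$ to a tournament $S_{o,n-1}$. Suppose $i$ and $j$ rank $o$ in positions $k,\ell\leq n-1$. Say that $i$ \emph{beats} $j$ at $o$ if $k\rhd\ell$, or if $k=\ell$ and $i\mathrel{S_{o,k}}j$. Exactly one of the two agents beats the other, and an objection by the loser is not upheld.

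Run deferred acceptance one proposal at a time, as in \citet{mw}. While some agent is unassigned, one such agent proposes to her best object that has not rejected her. An empty object holds her. An occupied object keeps whichever of the proposer and its holder beats the other, and rejects the loser.

An object that has received a proposal stays occupied. So once an agent has been rejected by her first $n-1$ choices, those objects hold all the other agents, and her last choice has received no proposal. She makes the next proposal, and the algorithm ends. This has two implications. First, an object that receives a proposal at rank $n$ receives no other. Hence every comparison the algorithm needs is defined, and it ends with an allocation $\mu$. Second, no object receives three proposals at rank $n-1$. After two of them, one of the two proposers has been rejected by her first $n-1$ choices, and the only remaining proposal is at rank $n$.

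A tournament on two agents is a linear order. It follows that beating is a strict linear order on the set of all agents who ever propose to $o$, so the final holder of $o$ beats all the others. An agent who envies this holder has proposed to $o$. Her objection is therefore not upheld, and the holder does not rank $o$ last.

The remaining claims follow by the classical arguments of \citet{roth} and \citet{gs}. The final proposal goes to an object that has rejected nobody. No agent prefers that object to her assignment, so $\mu$ is weakly Pareto efficient.

Now let $\kappa$ be decisive, so that an objection by $i$ is upheld whenever $i$ beats the holder. Let $\nu$ be fair, and suppose some agent $j$ is rejected by $o=\nu(j)$. Consider the first such rejection, and let $i$ be the agent kept. Every object that $i$ prefers to $o$ rejected her earlier, so none of them is $\nu(i)$. Thus $i$ envies $j$ under $\nu$ and her objection is upheld, a contradiction. Every agent therefore weakly prefers $\mu$ to $\nu$.
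\end{proof}

\subsection{Characterization under compensation}

Our main result is a converse for compensatory systems. Here $>$ is the usual order on the integers.

\begin{theorem}[Compensatory systems]\label{thm:comp}
For a compensatory system $\kappa$, the following are equivalent:
\begin{itemize}
\item[(a)] $\kappa$ is attainable and top-asymmetric;
\item[(b)] at every profile, some fair allocation is weakly Pareto efficient;
\item[(c)] $\kappa$ is graded by $>$.
\end{itemize}
Moreover, every attainable compensatory system satisfies (G1) for $>$ and (G3), and it satisfies (G2) except possibly for cycles of length two at rank $1$.
\end{theorem}

Condition (c) can be checked in time polynomial in $n$, one object at a time. In particular, a forbidden cycle at one object cannot be made harmless by any treatment of ties at the other objects. The exception in the last sentence of the theorem does occur.

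\begin{proposition}[Role of top-asymmetry]\label{prop:top}
For every $n\geq3$, some compensatory system is attainable but not top-asymmetric.
\end{proposition}

The exception disappears under either tie-invariance or decisiveness. We can thus describe exactly what happens when one of these two conditions is removed from the theorem of \citet{eey}.

\begin{corollary}[Without decisiveness]\label{cor:dec}
A compensatory and tie-invariant system $\kappa$ is attainable if and only if there is a tie-breaking profile $\pi$ with $\da_\pi(P)\in F^\kappa(P)$ for every $P$. If $\kappa$ is also asymmetric, it is attainable if and only if $\kappa\leq\kappa^\pi$ entrywise for some $\pi$, and then $\re_\pi(P)\subseteq F^\kappa(P)$ for every $P$.
\end{corollary}

\begin{proof}
Sufficiency is immediate in both statements, as is the final inclusion. Let $\kappa$ be attainable. By Theorem~\ref{thm:comp} it satisfies (G3), so tie-invariance makes it top-asymmetric, and hence it is graded by $>$. The common tie relation of each object $o$ is then acyclic. Extend it to a linear order $\pi_o$.

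We have $\kappa\leq\kappa^\pi$ whenever both ranks are at most $n-1$. By Proposition~\ref{prop:exist} applied to $\kappa^\pi$, no envied agent holds her last choice at $\da_\pi(P)$. An envious agent never ranks the contested object last either. Hence $\da_\pi(P)\in F^\kappa(P)$. If $\kappa$ is asymmetric, compensation gives $\kappa_o^{ij}(k,\ell)=0$ for all $k<\ell$, so $\kappa\leq\kappa^\pi$ at all ranks.
\end{proof}

Distinct decisive systems are incomparable under $\leq$. The Rawlsian systems are therefore exactly the maximal ones among asymmetric, compensatory, tie-invariant, and attainable systems. An authority that upholds as many objections as it can within this class arrives at Rawlsian equity.

\begin{corollary}[Without tie-invariance]\label{cor:tie}
A decisive and compensatory system is attainable if and only if $T_{o,k}$ is a strict linear order for every object $o$ and every $k\leq n-2$. In that case $F^\kappa(P)$ has an agent-optimal element for every $P$.
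\end{corollary}

\begin{proof}
Such a system is top-asymmetric and satisfies (G1) for $>$ and (G3). Its tie relations are tournaments, so each is acyclic exactly when it is a linear order. Apply Theorem~\ref{thm:comp} and Proposition~\ref{prop:exist}.
\end{proof}

Adding tie-invariance to Corollary~\ref{cor:tie} gives back Theorem~4 of \citet{eey}. The freedom at rank $n-1$ affects which allocations are fair. For an attainable system as in Corollary~\ref{cor:tie}, and any $o$, $i$, and $j$, the proof of Lemma~\ref{lem:unequal} gives a profile at which every fair allocation assigns $o$ to the winner between $i$ and $j$ under $T_{o,n-1}$. A cycle at that rank thus yields a fairness correspondence that no linear tie-breaking generates, even if the tie-breaking order may vary with the rank.

\subsection{Characterization under impartiality}

We now leave open which of two unequal claims should prevail.

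\begin{theorem}[Impartial systems]\label{thm:imp}
A decisive, tie-invariant, and impartial system $\kappa$ is attainable if and only if there are a strict linear order $\rhd$ on $\{1,\ldots,n-1\}$ and a tie-breaking profile $\pi$ such that, for every object $o$, distinct agents $i,j$, and ranks $k,\ell\leq n-1$,
\[
\kappa_o^{ij}(k,\ell)=1
\quad\Longleftrightarrow\quad
k\rhd\ell\quad\text{or}\quad\bigl[k=\ell\text{ and }\pi_o(i)<\pi_o(j)\bigr].
\]
In that case $F^\kappa(P)$ has an agent-optimal element for every $P$.
\end{theorem}

Compensation selects the order $>$, so this result also contains Theorem~4 of \citet{eey}. Favoring the agent who lists the object higher selects $<$, and each of the other orders of the first $n-1$ ranks is attainable as well.

The theorem also shows that, among attainable systems of this kind, compensation need only be assumed between adjacent ranks. If rank $k+1$ prevails over rank $k$ for every $k\leq n-2$, then $\rhd$ is $>$, and $\kappa$ agrees with a Rawlsian system on the first $n-1$ ranks.

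\subsection{Complexity}

It remains to consider dropping compensation with nothing in its place. We regard a system as a table of $O(n^5)$ bits.

\begin{theorem}[Hardness]\label{thm:hard}
Deciding whether a given decisive and tie-invariant system is attainable is coNP-hard. This holds even if all ties at all objects follow a single linear order of the agents.
\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, attainability in this class therefore has no characterization that can be checked in polynomial time, as those in Theorems~\ref{thm:comp} and~\ref{thm:imp} can.

\section{Conclusion}

We have examined each of the three conditions that accompany attainability in the characterization of Rawlsian equity. Under compensation, dropping decisiveness or tie-invariance leaves a class with an exact description. Both can be dropped at once if the system is top-asymmetric, or if some fair allocation must be weakly Pareto efficient. Under decisiveness and tie-invariance, weakening compensation to impartiality leaves the choice of a linear order on the first $n-1$ ranks, while removing it makes attainability coNP-hard to decide.

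Two cases remain open. We have not determined which mutual objections over first choices are compatible with attainability in a compensatory system. Nor have we classified the attainable impartial systems that fail decisiveness or tie-invariance. The last example in the Appendix shows that these need not be graded.

\clearpage
\appendix
\section*{Appendix: Omitted proofs}

\subsection*{Proof of Theorem~\ref{thm:comp}}

Throughout this subsection $\kappa$ is compensatory. We begin with a family of profiles built from cyclically shifted lists. At these profiles, a poor assignment for one agent forces poor assignments on others, however ties are treated.

Let $2\leq p\leq\delta\leq n$, and let $y_1,\ldots,y_p$ be distinct objects, with indices read modulo $p$. A profile is a \textbf{wheel of depth $\delta$} on these objects if each agent has a type $t\in\{1,\ldots,p\}$, also read modulo $p$, and an agent of type $t$ ranks
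\begin{itemize}
\item $y_{t+d}$ in position $d$, for $1\leq d\leq p-2$;
\item $y_{t+p-1}$ in one of the positions $p-1,\ldots,\delta-1$;
\item $y_t$ in position $\delta$.
\end{itemize}
An agent is \textbf{low} at an allocation if the rank of her assignment is at least $\delta$.

\begin{lemma}[Wheels]\label{lem:wheel}
Suppose that some agent of type $t$ is low at a fair allocation of a wheel. Then (i) $y_t$ is held by an agent of type $t$, and (ii) no agent of type $t+1$ holds an object $y_s$ other than $y_{t+1}$.
\end{lemma}

\begin{proof}
Let $i$ be the low agent. She holds $y_t$ or envies its holder. She ranks $y_t$ in position $\delta$, while agents of other types rank it in a position less than $\delta$. Compensation gives (i).

For (ii), the object $y_t$ is excluded by (i). Consider $y_{t+d}$ with $2\leq d\leq p-1$. An agent of type $t+1$ ranks it in position $d-1$. Agent $i$ ranks it in one of the positions $d,\ldots,\delta-1$, so she prefers it to her assignment, and her objection against such a holder would be upheld.
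\end{proof}

\begin{lemma}[Unequal claims and rank $n-1$]\label{lem:unequal}
If $\kappa$ is attainable, it satisfies (G1) for $>$ and (G3).
\end{lemma}

\begin{proof}
Let $2\leq p\leq n-1$. Give each of the types $2,\ldots,p$ to one agent, and type $1$ to the remaining $n-p+1$ agents. Let the preference of type $t$ begin
\[
y_{t+1}\succ\cdots\succ y_{t+p-1}\succ y_t.
\]
This is a wheel of depth $p$. Take a fair allocation. Since $n>p$, some agent holds none of $y_1,\ldots,y_p$, and she is low. By Lemma~\ref{lem:wheel}(ii), if an agent of type $t$ is low, then so is every agent of type $t+1$. All types are present, so every agent is low. By Lemma~\ref{lem:wheel}(i), each $y_t$ is held by an agent of type $t$.

Fix $o$, distinct $i,j$, and $k<\ell\leq n-1$. Choose $p=\ell$ and $y_p=o$, and give $j$ type $p$ and $i$ type $p-k$. Then $j$, the only agent of her type, holds $o$ and ranks it in position $\ell$. Agent $i$ ranks $o$ in position $k$ and is low, so she envies $j$. Fairness requires $\kappa_o^{ij}(k,\ell)=0$. With compensation, this gives (G1).

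For (G3), choose $p=n-1$ and $y_1=o$, and let $i$ and $j$ be the two agents of type $1$. Both rank $o$ in position $n-1$. One of them holds it, and the other, being low, envies her. Hence $i\mathrel{T_{o,n-1}}j$ and $j\mathrel{T_{o,n-1}}i$ cannot both hold.
\end{proof}

\begin{lemma}[Intermediate ranks]\label{lem:middle}
If $\kappa$ is attainable, then $T_{o,k}$ is acyclic for every $o$ and $2\leq k\leq n-2$.
\end{lemma}

\begin{proof}
Suppose there is a cycle, and label the agents so that it is
\[
1\mathrel{T_{o,k}}2\mathrel{T_{o,k}}\cdots\mathrel{T_{o,k}}m\mathrel{T_{o,k}}1,\qquad 2\leq m\leq n.
\]
Take distinct objects $y_1,\ldots,y_k$ other than $o$. Give type $2$ to agents $1$ and $2$, type $t$ to agent $t$ for $3\leq t\leq k$, and type $1$ to agents $k+1,\ldots,n$. The preference of an agent $i$ of type $t$ begins
\[
\begin{array}{ll}
y_{t+1}\succ\cdots\succ y_{t+k-2}\succ y_{t+k-1}\succ o\succ y_t&\text{if }i\leq m,\\[2pt]
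y_{t+1}\succ\cdots\succ y_{t+k-2}\succ o\succ y_{t+k-1}\succ y_t&\text{if }i>m,
\end{array}
\]
where the segment $y_{t+1},\ldots,y_{t+k-2}$ is empty if $k=2$. This is a wheel of depth $k+1$. Members of the cycle rank $o$ in position $k$, and the other agents rank it in position $k-1$.

Take a fair allocation, and let $j$ hold $o$. Every low agent envies $j$. All agents have $o,y_1,\ldots,y_k$ as their top $k+1$ objects, so Lemma~\ref{lem:wheel}(ii) gives:
\begin{itemize}
\item[$(*)$] If an agent of type $t$ is low, then every agent of type $t+1$ other than $j$ is low.
\end{itemize}

We first show that every agent in $\{1,2\}\setminus\{j\}$ is low. Since $n\geq k+2$, some agent holds none of $o,y_1,\ldots,y_k$. She is low. Let $t$ be her type. By Lemma~\ref{lem:wheel}(i), another agent of type $t$ holds $y_t$ and is also low. Only types $1$ and $2$ have more than one agent. If $t=2$, the two low agents are $1$ and $2$. If $t=1$, the claim follows from $(*)$.

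In particular, some agent of type $2$ is low. Apply $(*)$ to the types $2,3,\ldots,k$ in turn. If $3\leq j\leq k$, we find that agents $1,\ldots,j-1$ are low. Otherwise, agents $3,\ldots,k$ are all low, and so is every agent of type $1$ other than $j$. In this second case every agent other than $j$ is low.

If $j\leq m$, her predecessor on the cycle is low in either case. That agent envies $j$, and the tie relation upholds her objection. If $j>m$, then $j\geq3$ and agent $1$ is low. Agent $1$ ranks $o$ in position $k$ and $j$ ranks it in position $k-1$, so compensation upholds agent $1$'s objection. Both possibilities contradict fairness.
\end{proof}

\begin{lemma}[First choices]\label{lem:first}
Suppose $T_{o,1}$ has a cycle of length $m$. If $m\geq3$, then $\kappa$ is not attainable. If $m=2$, there is a profile at which no fair allocation is weakly Pareto efficient.
\end{lemma}

\begin{proof}
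Call the other objects $y_1,\ldots,y_{n-1}$, and call the agents outside the cycle $h_1,\ldots,h_{n-m}$. Every member of the cycle has the preference
\[
o\succ y_1\succ\cdots\succ y_{n-1}.
\]
Agent $h_t$ lists the objects $y_s$ with $s\neq t$ in increasing order of $s$, then $y_t$ in position $n-1$, and $o$ last.

Consider a fair allocation. No member of the cycle holds $o$, since her predecessor would have an upheld objection. Nor does an agent $h_t$ with $t\leq n-3$ hold $o$. If she did, she would envy the holder of $y_t$, who ranks $y_t$ in a position at most $t+1\leq n-2$, and compensation would uphold her objection. When $m\geq3$ this excludes every agent, so there is no fair allocation.

Let $m=2$. Then $h_{n-2}$ holds $o$ and envies everyone. She ranks $y_{n-2}$ in position $n-1$, and any other agent outside the cycle ranks it in position $n-3$. So $y_{n-2}$ is held by a member $i$ of the cycle. For $s\leq n-3$, agent $i$ envies the holder of $y_s$ and ranks $y_s$ in position $s+1$. An agent $h_t$ with $t\neq s$ ranks $y_s$ in a position at most $s$, and therefore does not hold it. Hence each $h_t$ with $t\leq n-3$ holds $y_t$ or $y_{n-1}$.

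It follows that every $h_t$, for $1\leq t\leq n-2$, strictly prefers $y_{t+1}$ to her assignment. Give her $y_{t+1}$. This leaves $o$ and $y_1$ for the two members of the cycle, neither of whom held $o$. Give $o$ to the one who had the better assignment and $y_1$ to the other. Every agent is now strictly better off.
\end{proof}

\begin{proof}[Proof of the theorem]
Condition (c) implies (b) and attainability by Proposition~\ref{prop:exist}. It implies top-asymmetry by (G2), since $n\geq3$. The last sentence of the theorem follows from Lemmas~\ref{lem:unequal}, \ref{lem:middle}, and~\ref{lem:first}. Each of (a) and (b) implies attainability, so to derive (c) it remains to exclude cycles of length two at rank $1$. Under (a) they are excluded by top-asymmetry, and under (b) by Lemma~\ref{lem:first}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:top}}

\begin{proof}
Fix an object $o^*$. Set $\kappa_o^{ij}(k,\ell)=1$ exactly when $k>\ell$, or when $o=o^*$, $\{i,j\}=\{1,2\}$, and $k=\ell=1$. This system is compensatory and not top-asymmetric.

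Given a profile, let each object give higher priority to agents who rank it in a position with a larger number, with ties broken by $1\succ2\succ\cdots\succ n$. Unless agents $1$ and $2$ both rank $o^*$ first, any stable allocation is fair.

Suppose they both rank $o^*$ first. Keep the priorities, declare $o^*$ unacceptable to these two agents, and take a stable matching. We claim that it is an allocation. Otherwise some agent $i$ and some object are unmatched, and stability forces $i\in\{1,2\}$ and leaves $o^*$ as the only unmatched object. Every agent $h\geq3$ then prefers her assignment to $o^*$, so she ranks her assignment in a position at most $n-1$. The last two choices of $i$ differ from $o^*$, so both are assigned, and at least one is held by an agent $h\geq3$. Agent $i$ has higher priority there, contradicting stability.

At this allocation neither $1$ nor $2$ holds $o^*$, so the two exceptional objections do not arise. Their objections against the holder of $o^*$ have $k=1$ and are not upheld. Stability rules out every other objection with $k>\ell$. The allocation is fair.
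\end{proof}

\subsection*{Proof of Theorem~\ref{thm:imp}}

For a decisive and impartial system, write $k\rhd\ell$ if $k\neq\ell$ and $\kappa_o^{ij}(k,\ell)=1$. This defines a tournament on $\{1,\ldots,n\}$. The main step does not use tie-invariance.

\begin{lemma}[Attainability orders the ranks]\label{lem:ranks}
If $\kappa$ is decisive, impartial, and attainable, then $\rhd$ is a strict linear order on $\{1,\ldots,n-1\}$.
\end{lemma}

\begin{proof}
Suppose ranks $a<b<c\leq n-1$ form a cycle, in either direction. Let $\sigma$ be the permutation of the ranks that rotates these three, with $\sigma(s)\rhd s$ for $s\in\{a,b,c\}$, and fixes all others. Label the objects $x_1,\ldots,x_n$, and let $X=\{x_a,x_b,x_c\}$. For $e\in\{0,1,2\}$, an agent of \emph{type $e$} ranks each $x_s$ in position $\sigma^e(s)$. We consider only profiles made up of these types. Every type ranks an object $x_s\notin X$ in position $s$. In particular, every type ranks $x_n$ last. We use two facts.

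\begin{itemize}
\item[(A)] Over an object in $X$, an objection by type $e+1$ against type $e$ is upheld, where types are read modulo $3$.
\item[(B)] Let $\nu$ and $\nu'$ be fair at profiles $Q$ and $Q'$. Suppose they agree on the holder of each of $x_1,\ldots,x_{s-1}$, and give $x_s$ to $i$ and $j$, respectively. Then $i=j$ if $s<a$. Also $i=j$ if $i$ has type $0$ at both profiles, $j$ has type $0$ at $Q$, and $j$ ranks $x_s$ in position $s$ at $Q'$.
\end{itemize}

Fact (A) follows from the choice of $\sigma$. For (B), suppose $i\neq j$. Then $\nu(j)$ and $\nu'(i)$ both have indices greater than $s$. Under either hypothesis, $j$ envies $i$ under $\nu$, $i$ envies $j$ under $\nu'$, and both agents rank $x_s$ in position $s$ at both profiles. Decisiveness upholds one of the two objections, a contradiction.

We now build three profiles, each from a fair allocation at the one before. At $Q^0$ all agents have type $0$. Let $\nu^0$ be fair at $Q^0$, and let $g$ hold $x_n$. By (B) and induction, every fair allocation at every profile under consideration agrees with $\nu^0$ on the holders of $x_1,\ldots,x_{a-1}$. So $g$ never holds one of these objects. Let $x^*\in X$ be the object that type $1$ ranks in position $a$. Whenever $g$ has type $1$, she holds $x^*$ or envies its holder. By (A) we obtain:
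\begin{itemize}
\item[(C)] If $g$ has type $1$, no fair allocation gives $x^*$ to an agent of type $0$.
\end{itemize}

Obtain $Q^1$ from $Q^0$ by changing $g$ to type $1$, and let $\nu^1$ be fair at $Q^1$. By (C), $\nu^1(g)=x^*$. Let $h\neq g$ be the holder of $x_n$ under $\nu^1$.

Obtain $Q^2$ from $Q^1$ by changing $h$ to type $2$. Let $\nu^2$ be fair at $Q^2$, and let $f$ hold $x_n$ under $\nu^2$. She envies everyone. At least one of the three objects in $X$ is held by an agent of type $0$, so (A) gives $f\neq g$. Next, $h$ holds no object in $X$. This is clear if $f=h$. Otherwise $f$ has type $0$, and it follows from (A). Together with (C), this gives $\nu^2(g)=x^*$. If $f$ were $h$, her objection against $g$ would be upheld by (A). Hence $f\neq h$.

Finally, we show by induction on $s\leq n-1$ that $\nu^1$ and $\nu^2$ give $x_s$ to the same agent. If $x_s=x^*$, both give it to $g$. Otherwise, let $i$ and $j$ be its holders under $\nu^1$ and $\nu^2$. Agent $i$ is neither $g$ nor $h$, so she has type $0$ at both $Q^1$ and $Q^2$. Agent $j$ is not $g$, so she has type $0$ at $Q^1$. At $Q^2$, either $j$ has type $0$, or $j=h$ and $x_s\notin X$. In both cases she ranks $x_s$ in position $s$. By (B), $i=j$.

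Thus $\nu^1=\nu^2$, and so $f=h$, a contradiction.
\end{proof}

\begin{proof}[Proof of the theorem]
A system of the displayed form is graded, so Proposition~\ref{prop:exist} gives attainability and an agent-optimal fair allocation.

Conversely, let $\kappa$ be attainable. Lemma~\ref{lem:ranks} supplies the order $\rhd$. By decisiveness and tie-invariance, each object $o$ has a single tie relation $T_o$, which is a tournament. It remains to exclude a cycle of length three, say on agents $1,2,3$.

If $n=3$ or $1\rhd2$, let these three agents rank $o$ first and let any others rank it second. A holder of $o$ in the cycle faces an upheld objection from her predecessor. Any other holder faces one from agent $1$.

If $n\geq4$ and $2\rhd1$, we use the profile from Lemma~1 of \citet{eey}. For some $o'\neq o$, the preferences of agents $1,2,3$ begin $o'\succ o$, and all other preferences begin $o\succ o'$. If an agent outside the cycle holds $o$, a member of the cycle who does not hold $o'$ has an upheld objection. If a member of the cycle holds $o$, her predecessor has an upheld objection unless the predecessor holds $o'$. In that event agent $4$ holds neither object, and her objection over $o'$ is upheld.

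In both cases no allocation is fair. So each $T_o$ is a strict linear order, and we take it as $\pi_o$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
An instance of Numerical Three-Dimensional Matching consists of an integer $B$ and positive integers $a_t,b_t,c_t$, for $1\leq t\leq q$, whose total is $qB$. A solution is a pair of permutations $f,g$ of $\{1,\ldots,q\}$ with
\[
a_{f(t)}+b_{g(t)}+c_t=B\qquad\text{for every }t.
\]
Deciding whether a solution exists is NP-complete \citep[problem SP16]{gj}. We construct, in polynomial time, a system that is attainable exactly when there is no solution. Assume $b_1\geq\cdots\geq b_q$.

Let $n=q+4$. The agents are $1,\ldots,q$ and $d,e,u,v$. The objects are $x_1,\ldots,x_q$ and four others, two of which we call $o$ and $o'$. An agent's \emph{score} at an object depends on where she ranks it:
\begin{itemize}
\item Agent $d$ always has score $+\infty$, and agents $u$ and $v$ always have score $-\infty$.
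\item Agent $j\in\{1,\ldots,q\}$ has score $b_j$ at her first choice and $-\infty$ elsewhere.
\item Agent $e$ has score $B-a_s-c_t$ at $x_s$ if she ranks it in position $t+1$ with $1\leq t\leq q$. In every other case her score is $+\infty$.
\end{itemize}
Let $\lambda$ be the decisive system in which the higher score prevails, with equal scores settled by $d\succ1\succ\cdots\succ q\succ e\succ u\succ v$. Obtain $\kappa$ from $\lambda$ by reversing one comparison:
\[
\kappa_o^{ve}(1,q+2)=1,\qquad\kappa_o^{ev}(q+2,1)=0.
\]
Then $\kappa$ is decisive. Two agents who rank any object in the same position are compared by $d\succ e\succ1\succ\cdots\succ q\succ u\succ v$. So $\kappa$ is tie-invariant, with one order for all objects.

Suppose there is no solution, and fix a profile. The system $\lambda$ induces a strict priority order at each object. Take a stable allocation, which is fair under $\lambda$. If $e$ holds one of her first $q+1$ choices, the added objection does not arise, and the allocation is fair under $\kappa$.

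Otherwise, each of these $q+1$ objects is held by an agent with higher priority than $e$. Only $d$ has higher priority than $e$ where $e$ has score $+\infty$, so $d$ holds $e$'s first choice. Hence $e$ has a finite score at each of her next $q$ choices. Her choice in position $t+1$ is therefore some $x_{f(t)}$, held by an agent $g(t)\in\{1,\ldots,q\}$ with
\[
b_{g(t)}\geq B-a_{f(t)}-c_t.
\]
The maps $f$ and $g$ are permutations. Since the numbers total $qB$, all $q$ inequalities are equalities. This is a solution, a contradiction. So $\kappa$ is attainable.

Now suppose $f,g$ is a solution. Let $d$ rank $o'$ first, let each $g(t)$ rank $x_{f(t)}$ first, and let $u$ and $v$ rank $o$ first. Let the preference of $e$ begin
\[
o'\succ x_{f(1)}\succ\cdots\succ x_{f(q)}\succ o.
\]
At a fair allocation $d$ holds $o'$, because all her objections are upheld. At $x_{f(t)}$, agents $g(t)$ and $e$ have the same finite score, and all remaining agents except $d$ have score $-\infty$. Thus $g(t)$ prevails there against everyone but $d$, and she must hold $x_{f(t)}$. So one of $e,u,v$ holds $o$, and the other two envy her. But over $o$, agent $e$ prevails against $u$, agent $u$ against $v$, and agent $v$ against $e$. No allocation is fair.
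\end{proof}

\subsection*{Independence of the conditions}

Proposition~\ref{prop:top} shows that top-asymmetry is needed in Theorem~\ref{thm:comp}(a). The following examples address the other hypotheses of the two characterizations.

\begin{enumerate}
\item \emph{Compensation and impartiality.} Let $\kappa_o^{ij}(k,\ell)=1$ exactly when $i<j$. This system is decisive and tie-invariant. The serial dictatorship allocation is always fair and Pareto efficient, yet (G1) fails for every order. So Theorem~\ref{thm:comp} needs compensation, and Theorem~\ref{thm:imp} needs impartiality.

\item \emph{Decisiveness.} The system that upholds nothing is tie-invariant, impartial, and attainable. It is not of the form in Theorem~\ref{thm:imp}.

\item \emph{Tie-invariance.} Let $n\geq4$. Begin with the system in which the smaller rank number prevails and all ties follow $1\succ2\succ\cdots\succ n$. It is attainable by Proposition~\ref{prop:exist}, and each of its fair allocations gives agent $1$ her first choice. Reverse the tie between agents $1$ and $3$ at rank $2$. Those allocations remain fair. The new system is decisive, impartial, and attainable, but it has a cycle at rank $2\leq n-2$. So Theorem~\ref{thm:imp} needs tie-invariance, and impartiality cannot replace compensation in Corollary~\ref{cor:tie}.
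\end{enumerate}

\end{document}
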